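\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\eps}{\varepsilon}

\title{Optimism Is Incompatible with Subgradients:\\
Memory and Last-Iterate Convergence for Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimism and extragradient steps are the standard remedies for cycling in minimax training, but their last-iterate theory relies on smoothness, which ReLU models lack. We show that these remedies fail on nonsmooth convex-concave problems, and we determine what is needed in their place. First, optimistic gradient descent fails on a problem in three variables for every nonincreasing choice of learning and optimism rates, even without noise. This answers a question of Ryu, Yuan, and Yin. Second, consider any method that combines stochastic subgradients with nonnegative weights and stops revising each weight after $m$ steps. The best worst-case duality gap such a method can reach is $\Theta(1/\sqrt m)$, regardless of how long it runs. Finally, under standard step size conditions, last-iterate convergence on all convex-concave problems is attainable if and only if this memory $m$ grows without bound.
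\end{abstract}

\section{Introduction}
Simultaneous gradient descent (simGD) cycles on minimax problems as simple as $\min_x\max_u xu$. Averaging the whole trajectory removes the cycle, but in adversarial training and in learning in games one wants the current iterate itself to converge. The usual remedy is to extrapolate with one or a few recent gradients, as optimism and the extragradient method do.

For \textbf{smooth} convex-concave costs, this remedy is known to work with exact and with stochastic gradients. For \textbf{nonsmooth} costs, Ryu, Yuan, and Yin \cite{ryy} proved last-iterate convergence with a different mechanism, anchoring, and left open whether optimism can be used with subgradients. One might expect small steps to take care of nonsmoothness, as they do in convex minimization \cite{shamir}.

We show that they do not. An extrapolation of size $\beta$ damps rotation at a rate proportional to $\beta$. It also throws the iterate back and forth across the kinks of the cost, and this can feed energy into the rotation at a rate that is again proportional to $\beta$. Shrinking the steps leaves the balance unchanged. What changes it is the number of subgradients the extrapolation averages over.

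\paragraph{Organization.}
Section~\ref{s:opt} gives a counterexample for optimistic simGD. Section~\ref{s:mem} defines the memory of a method and determines the accuracy attainable with memory $m$. Section~\ref{s:grow} proves convergence when the memory grows. Each section begins with a continuous-time illustration. These illustrations are heuristic, and the proofs in the appendix do not use them.

\paragraph{Contribution.}
Theorem~\ref{thm:opt} answers the question of \cite{ryy} in the negative. Our \textbf{main results} are Theorems~\ref{thm:six} and \ref{thm:law}, which apply to all methods of bounded memory. Together with Proposition~\ref{prop:avg}, they show that arbitrarily many iterations with memory $m$ are no better, in the worst case and up to a constant, than the average of $m$ steps of plain simGD. Theorem~\ref{thm:grow} supplies the converse, which gives the dichotomy of Corollary~\ref{cor:iff}.

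\paragraph{Prior work.}
Extragradient and optimistic steps go back to \cite{korp,popov}, and optimism was brought to GAN training in \cite{dask}. With exact Lipschitz gradients, tight last-iterate rates are known \cite{golowich,cai22}. With stochastic Lipschitz gradients, almost sure convergence holds when the learning rate decays suitably faster than the extrapolation rate \cite{hsieh20,hsieh22}. Anchoring \cite{halpern,ryy} has led to accelerated deterministic rates \cite{yoon}, and anchoring or regularization underlies the recent stochastic last-iterate rates of \cite{sohrabi,zheng,kim}. Among these minimax results, only \cite{ryy} allows nonsmooth costs. We are not aware of an earlier lower bound relating last-iterate accuracy to memory.

\section{Optimistic simGD with subgradients}
\label{s:opt}
For a cost $L:\reals^{d_1}\times\reals^{d_2}\to\reals$, write $z=(x,u)$ and
\[
G(z)=\partial_xL(x,u)\times\partial_u(-L)(x,u).
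\]
The saddle points are the zeros of $G$. A stochastic subgradient oracle returns $g_k=g(z_k;\omega_k)$, where the $\omega_k$ are IID and $\expec_\omega g(z;\omega)\in G(z)$. Our standing assumptions are
\begin{gather}
\text{$L$ is convex-concave and a saddle point $z_\star$ exists},\tag{A0}\label{A0}\\
\expec_\omega\|g(z;\omega)\|^2\le K(1+\|z\|^2)\quad\text{for some $K$ and all $z$}.\tag{A1}\label{A1}
\end{gather}
They cover the setting in which anchoring converges \cite[Theorem~4 and Lemma~3]{ryy}. All of our counterexamples have Lipschitz costs and bounded oracles.

The stochastic optimistic method of \cite{ryy} is
\[
z_{k+1}=z_k-\alpha_kg_k-\beta_k(g_k-g_{k-1}),\tag{SimGD-OS}
\]
where we set $g_{-1}=0$. In terms of $w_k=z_k+\beta_kg_{k-1}$, it reads
\begin{equation}
w_{k+1}=w_k-(\alpha_k+\beta_k-\beta_{k+1})g_k,\qquad z_k=w_k-\beta_kg_{k-1}.
\label{eq:base}
\end{equation}

\subsection{Continuous-time illustration}
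Near the origin, consider
\begin{equation}
L(x,y,u)=\tfrac12xu+(1+u)|y|,
\label{eq:L3}
\end{equation}
which is minimized over $(x,y)$ and maximized over $u$. Write $w=(\bar x,\bar y,\bar u)$ and suppose $\alpha\ll\beta\ll1$, the regime that succeeds on smooth problems.

The coordinate $y_k$ crosses the kink at almost every step, and $|y_k|$ is about $\beta(1+\bar u)$ on average. Since $\partial_uL=x/2+|y|$, this chatter pushes on $u$. To first order in $\beta$,
\[
\dot{\bar x}=-\tfrac12\bar u-\tfrac\beta4\bar x,\qquad
\dot{\bar u}=\tfrac12\bar x-\tfrac\beta4\bar u+\beta(1+\bar u).
\]
The terms with $\beta/4$ are the intended damping. The last term outweighs them: the system has trace $\beta/2$, so it spirals outward for every small $\beta>0$.

\subsection{Discrete-time analysis}
\begin{theorem}
\label{thm:opt}
There are a Lipschitz convex-concave $L$ on $\reals^2\times\reals$ with unique saddle point $0$, an exact subgradient oracle, a starting point, and a $\delta>0$ with the following property. For all nonnegative nonincreasing sequences $\alpha_k$ and $\beta_k$ with $\alpha_0+2\beta_0\le\delta$, SimGD-OS satisfies
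\[
\|z_k\|\ge 1/10\qquad\text{for all }k\ge0.
\]
\end{theorem}
Multiplying $L$ by $\lambda$ has the same effect as multiplying both rates by $\lambda$. Hence every nonincreasing schedule fails on a positive multiple of this one cost. This includes all the power-law schedules considered in \cite{ryy}.

\paragraph{Related prior work.}
Spurious attracting cycles of minimax algorithms were exhibited in \cite{hmc} for costs that are not convex-concave. There, the attraction is already present in the underlying gradient flow. In Theorem~\ref{thm:opt}, the flow never moves away from the saddle point, and the outward push comes from the method.

\section{Methods with bounded memory}
\label{s:mem}
Consider the generalization of \eqref{eq:base}
\[
w_{k+1}=w_k-a_kg_k,\qquad z_k=w_k-\sum_{j<k}c_{kj}g_j,\tag{Mem}
\]
with $w_0=z_0$, learning rates $a_k\ge0$, and real extrapolation weights $c_{kj}$. Equivalently,
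\[
z_k=z_0-\sum_{j<k}H_{kj}g_j,\qquad H_{kj}=a_j+c_{kj}.
\]
The method has \emph{memory} $m\ge1$ if $c_{kj}=0$ for $j<k-m$. In words, the weight of a subgradient may be revised for $m$ steps and is then final.

SimGD-OS with nonincreasing $\beta_k$ has memory $1$. So does extragradient with separate step sizes, for which $a_{2t}=0$, $a_{2t+1}=\alpha_t$, and $c_{2t+1,2t}=\beta_t$. Multi-step extragradient methods and Lookahead \cite{lookahead} with a fixed period have bounded memory. Memory differs from storage: anchoring stores only one extra vector, but it shrinks every old weight at every step.

To measure accuracy, suppose $\|z_0-z_\star\|\le R$ and that the oracle has second moment at most $M^2$. Let $B$ be the closed ball of radius $10R$ about $z_0$, and define the restricted duality gap
\[
\gap(z)=\max_{(x',u')\in B}\{L(x,u')-L(x',u)\}.
\]
A restricted gap certifies optimality only inside its test set, so we call $z$ an \emph{$\eps$-solution} if $z\in B$ and $\gap(z)\le\eps$.

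\subsection{Continuous-time illustration}
Let $q=(x,u)\in\reals^2$ and $Jq=(u,-x)$. Suppose $q$ rotates at frequency $\kappa$ and is coupled, with strength $\kappa$, to several kinks as in \eqref{eq:L3}. Let $c$ be the vector of extrapolation weights. Oracle noise of amplitude $s$ in a kink coordinate displaces that coordinate by about $s\|c\|_2$. By letting the amplitudes depend on $q$, the oracle can turn these displacements into any bounded force field $h(q)$. Up to constants,
\[
\dot q=-\kappa Jq-\kappa^2\Big(\sum_jc_j\Big)q+\kappa\|c\|_2\,h(q).
\]
Since $|\sum_jc_j|\le\sqrt m\|c\|_2$, the force dominates the damping when $\kappa$ is a small multiple of $1/\sqrt m$. It can then hold the iterates on a cycle, where the gap is of order $\kappa$.

\subsection{Discrete-time analysis}
We first consider weights fixed in advance and satisfying
\begin{equation}
\sum_{k=0}^\infty a_k^2<\infty,\qquad \sup_k b_k<\infty,\quad\text{where }b_k=\sum_{j<k}|c_{kj}|.
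\tag{A2}\label{A2}
\end{equation}
The $c_{kj}$ may have either sign, and no regularity in $k$ is required.

\begin{theorem}
\label{thm:six}
There is an absolute constant $c_0>0$ for which the following holds. For every $m\ge1$, there are a Lipschitz convex-concave $L$ on $\reals^3\times\reals^3$ with unique saddle point $0$, an oracle bounded by $M$, a starting point of norm $R$, and a $\delta>0$ such that every method of memory $m$ with deterministic weights, $\sum_ka_k^2\le\delta^2$, and $\sup_kb_k\le\delta$ satisfies, with probability at least $0.99$,
\[
\|z_k\|\ge R/4\quad\text{and}\quad \gap(z_k)\ge c_0\frac{MR}{\sqrt m}\qquad\text{for all }k\ge0.
\]
On the same event, these bounds also hold for $w_k$.
\end{theorem}
By scaling the cost and the oracle, every method of bounded memory satisfying \eqref{A2} fails on a problem in six variables. The proof also covers memory that fades at a fixed geometric rate, such as extrapolation with an exponential moving average of fixed decay.

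The next result drops \eqref{A2} and lets the method be tuned to $M$, $R$, and the horizon. Call a method \emph{adaptive} if $a_{k-1}$ and the $c_{kj}$ are arbitrary functions of $g_0,\dots,g_{k-1}$.

\begin{theorem}
\label{thm:law}
Fix $M,R>0$, integers $m,N\ge1$, and an adaptive method of memory $m$ with $H_{kj}\ge0$. There are an $M$-Lipschitz convex-concave $L$ in finitely many variables, with a saddle point within distance $R$ of $z_0$, and a conditionally unbiased subgradient oracle bounded by $M$, such that the following hold with
\[
\eps=\frac{MR}{1000\sqrt m}.
\]
\begin{itemize}
\item[(a)] For every outcome of the noise, none of $z_0,\dots,z_N$ is an $\eps$-solution. If $c_{kj}\ge0$, then also $\gap(w_k)>\eps$ for all $k\le N$.
\item[(b)] If $c_{kj}\ge0$ and $a_k$ is nonincreasing, the oracle can be taken to return exact subgradients.
\end{itemize}
\end{theorem}
In general, this oracle depends on the history. If the method always gives its newest subgradient positive weight, the oracle has the IID form $g(z;\omega)$. The dimension grows with $N$, but $\eps$ does not depend on $N$.

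The bound is attained, up to a constant, by a method that stops after $m$ steps.

\begin{proposition}[after \cite{njls}]
\label{prop:avg}
Run stochastic simGD with step $R/(M\sqrt m)$, move to the average of $z_0,\dots,z_{m-1}$, and stay there. This method has memory $m$, $c_{kj}\ge0$, and nonincreasing $a_k$. For every conditionally unbiased oracle with conditional second moment at most $M^2$, its final point is a $300MR/\sqrt m$-solution with probability at least $3/4$.
\end{proposition}
Thus the optimal accuracy for memory $m$ is $\Theta(MR/\sqrt m)$ at \textbf{every} horizon $N\ge m$. In particular, a dimension-free last-iterate rate $\cO(N^{-r})$ with nonnegative weights requires memory $\Omega(N^{2r})$.

\paragraph{Related prior work.}
Giving each query a fresh coordinate is a classical lower bound technique \cite{ny}, and \cite{harvey} used it to study the last iterate in nonsmooth minimization. Here the fresh coordinates let the problem cancel the extrapolation exactly. Our passage from monotone operators to saddle functions follows an idea of Krauss \cite{krauss}. For matrix games, \cite{cai24} showed that algorithms that do not forget the past quickly can have slow last iterates. Their notion of forgetting is different from ours, and our results point in the opposite direction.

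\section{Optimism with growing memory}
\label{s:grow}
Split the iterations into consecutive blocks, where block $t$ starts at index $k_t$ and has length $n_t$. For $k$ in block $t$, let
\[
w_{k+1}=w_k-\frac{\eta_t}2g_k,\qquad z_k=w_k-\frac{\eta_t}2\sum_{j=k_t}^{k-1}g_j.\tag{SSSGD-L}
\]
Within a block, $z_k$ follows stochastic simGD with step $\eta_t>0$. At the end of the block, it moves halfway back to where the block began. This is Lookahead with a varying period, and it has no fixed anchor.

\subsection{Continuous-time illustration}
Follow $\dot z\in-G(z)$ from $v$ for a time $\tau$, arriving at $v-\tau\hat g$, where $\hat g$ is the average subgradient along the way. The flow does not increase the distance to $z_\star$, so the midpoint satisfies
\[
\big\|v-\tfrac\tau2\hat g-z_\star\big\|^2\le\|v-z_\star\|^2-\tfrac{\tau^2}4\|\hat g\|^2.
\]
Replacing the flow by $n$ subgradient steps adds an error of order $\tau^2M^2/n$. Progress is therefore guaranteed until $\|\hat g\|$ is of order $M/\sqrt n$, the threshold of Section~\ref{s:mem}.

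\subsection{Discrete-time convergence analysis}
\begin{theorem}
\label{thm:grow}
Assume \eqref{A0} and \eqref{A1}, and let $\tau_t=n_t\eta_t$. If
\[
\tau_t\to0,\qquad\sum_t\tau_t^2=\infty,\qquad\sum_t\frac{\tau_t^2}{n_t}<\infty,
\]
then the iterates $z_k$ of SSSGD-L converge almost surely to a saddle point.
\end{theorem}

\begin{corollary}
\label{cor:iff}
Let $m_k$ be a nondecreasing sequence of positive integers. Consider methods with deterministic weights that satisfy \eqref{A2} and have $c_{kj}=0$ for $j<k-m_k$. Some such method converges almost surely to a saddle point on every problem satisfying \eqref{A0} and \eqref{A1} if and only if $m_k\to\infty$.
\end{corollary}

\paragraph{Related prior work.}
Lookahead \cite{lookahead} was applied to GANs in \cite{chav} and analyzed for Lipschitz operators through averaged mappings in \cite{pethick}. The proof of Theorem~\ref{thm:grow} uses the same midpoint identity, with a standard supermartingale argument. Its role here is to show that bounded memory is the only obstruction.

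\section{Conclusion}
Last-iterate convergence needs no extrapolation in convex minimization, and one remembered gradient suffices in smooth minimax problems. In nonsmooth minimax problems, accuracy $\eps$ requires memory of order $(MR/\eps)^2$ within the class (Mem). This explains why anchoring works with subgradients while optimism and extragradient do not.

Our lower bounds concern simultaneous unconstrained methods with scalar weights and nonnegative learning rates. They do not cover alternating updates, coordinatewise preconditioning, negative learning rates, or perturbations injected by the method. Whether any of these can replace memory is left open.

\begin{thebibliography}{99}
\bibitem{cai24} Y.~Cai, G.~Farina, J.~Grand-Cl\'ement, C.~Kroer, C.-W.~Lee, H.~Luo, and W.~Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. \emph{NeurIPS}, 2024.
\bibitem{cai22} Y.~Cai, A.~Oikonomou, and W.~Zheng. Finite-time last-iterate convergence for learning in multi-player games. \emph{NeurIPS}, 2022.
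\bibitem{chav} T.~Chavdarova, M.~Pagliardini, S.~Stich, F.~Fleuret, and M.~Jaggi. Taming GANs with Lookahead-Minmax. \emph{ICLR}, 2021.
\bibitem{dask} C.~Daskalakis, A.~Ilyas, V.~Syrgkanis, and H.~Zeng. Training GANs with optimism. \emph{ICLR}, 2018.
\bibitem{golowich} N.~Golowich, S.~Pattathil, and C.~Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. \emph{NeurIPS}, 2020.
\bibitem{halpern} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 1967.
\bibitem{harvey} N.~Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem{hsieh22} Y.-G.~Hsieh, K.~Antonakopoulos, V.~Cevher, and P.~Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. \emph{NeurIPS}, 2022.
\bibitem{hsieh20} Y.-G.~Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. \emph{NeurIPS}, 2020.
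\bibitem{hmc} Y.-P.~Hsieh, P.~Mertikopoulos, and V.~Cevher. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. \emph{ICML}, 2021.
\bibitem{kim} J.-H.~Kim and A.~Alacaoglu. Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257, 2026.
\bibitem{korp} G.~M.~Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 1976.
\bibitem{krauss} E.~Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. \emph{Nonlinear Analysis}, 1985.
\bibitem{njls} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 2009.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
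\bibitem{pethick} T.~Pethick, W.~Xie, and V.~Cevher. Stable nonconvex-nonconcave training via linear interpolation. \emph{NeurIPS}, 2023.
\bibitem{popov} L.~D.~Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Mathematical Notes}, 1980.
\bibitem{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem{ryy} E.~K.~Ryu, K.~Yuan, and W.~Yin. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899, 2019.
\bibitem{shamir} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{sohrabi} M.~Sohrabi, J.~You, S.~Lacoste-Julien, E.~Gorbunov, and G.~Gidel. Accelerated and stable convergence with anchored generalized optimistic method. arXiv:2606.21528, 2026.
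\bibitem{yoon} T.~Yoon and E.~K.~Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\cO(1/k^2)$ rate on squared gradient norm. \emph{ICML}, 2021.
\bibitem{lookahead} M.~Zhang, J.~Lucas, G.~Hinton, and J.~Ba. Lookahead optimizer: $k$ steps forward, 1 step back. \emph{NeurIPS}, 2019.
\bibitem{zheng} T.~Zheng, J.~Li, and A.~M.-C.~So. Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Notation and preliminaries}
Write $\Delta f_k=f_{k+1}-f_k$ and $t_+=\max\{t,0\}$. Let $\cF_k$ be the $\sigma$-field generated by the oracle's randomness before step $k$. The set of saddle points is closed and convex. For $v\in G(z)$ and $v'\in G(z')$, the subgradient inequalities give
\begin{equation}
\langle v',z-z'\rangle\le L(x,u')-L(x',u)\le\langle v,z-z'\rangle.
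\label{eq:sandwich}
\end{equation}

\begin{lemma}
\label{lem:ext}
Let $X$ and $U$ be compact convex sets. If $L_0$ is convex-concave on $X\times U$ and $K$-Lipschitz in each argument, it has an extension to the whole space with the same properties.
\end{lemma}
\begin{proof}
Take
\[
L(x,u)=\min_{x'\in X}\max_{u'\in U}\{L_0(x',u')+K\|x-x'\|-K\|u-u'\|\}.
\]
The inner maximum is jointly convex in $(x,x')$, so $L$ is convex in $x$. The inner maximum is also concave in $u$, being a partial maximum of a jointly concave function, so $L$ is concave in $u$. The function $L$ is $K$-Lipschitz in each argument by construction, and it equals $L_0$ on $X\times U$ because $L_0$ is $K$-Lipschitz in each argument.
\end{proof}

\begin{lemma}
\label{lem:interp}
Let $S\subset\reals^n\times\reals^n$ be nonempty. Suppose $\|v\|\le K$ and $\langle v-v',y-y'\rangle\ge0$ for all $(y,v),(y',v')\in S$. Then there is a convex-concave $L$ on $\reals^n\times\reals^n$, $K$-Lipschitz in each argument, with $(v,v)\in G(y,y)$ for every $(y,v)\in S$.
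\end{lemma}
\begin{proof}
Define
\[
L(x,u)=\sup_\lambda\Big\{\sum_i\lambda_i\langle v_i,x-y_i\rangle-K\Big\|u-\sum_i\lambda_iy_i\Big\|\Big\},
\]
where $\lambda$ ranges over the finitely supported probability distributions on $S$. Fix $(y,v)\in S$. A point mass gives $L(x,y)\ge\langle v,x-y\rangle$. Using $\langle v_i,y-y_i\rangle\le\langle v,y-y_i\rangle$ and $\|v\|\le K$ gives $L(y,u)\le\langle v,y-u\rangle$. Hence $L(y,y)=0$ and $(v,v)\in G(y,y)$.

The expression in braces is $K$-Lipschitz in each of $x$ and $u$, affine in $x$, and jointly concave in $(\lambda,u)$. So $L$ is finite, $K$-Lipschitz in each argument, and convex-concave.
\end{proof}

\begin{lemma}[\cite{rs}]
\label{lem:rs}
Let $V_k\ge0$ be adapted to $\cF_k$, with $\expec[V_{k+1}\,|\,\cF_k]\le(1+r_k)V_k+r_k$ for a summable deterministic sequence $r_k\ge0$. Then $V_k$ converges almost surely to a finite limit.
\end{lemma}

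\section{Analysis of Theorem~\ref{thm:opt}}
\paragraph{Proof outline.}
We show that the pair $(x,u)$ cannot cross a fixed annulus inward. An energy identity for $y$ determines the average of $|y_k|$, provided the sign of $y_k$ alternates. A second identity shows that repeated signs contribute little. Averaging over the rotation then gives an outward drift.

\paragraph{Construction.}
Let $P$ extend $xu$ from $[-1,1]^2$ as in Lemma~\ref{lem:ext}, and set
\[
L(x,y,u)=\tfrac12P(x,u)+\max_{|\tau|\le1/2}\{(1+\tau)|y|-|u-\tau|\}.
\]
This function is Lipschitz, convex in $(x,y)$, and concave in $u$. It equals \eqref{eq:L3} on
\[
Q=\{|x|<1,\ |y|<1,\ |u|<1/2\}.
\]
The origin is the only zero of $G$ in $Q$. Since the set of saddle points is convex, it is the only saddle point.

Let the oracle return any subgradient whose $y$-component is the right derivative in $y$. Then $g_k^y=\phi_ks_k$, where $\phi_k\in[1/2,3/2]$, $s_k=1$ if $y_k\ge0$, and $s_k=-1$ otherwise. If $z_k\in Q$, then
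\[
g_k^x=u_k/2,\qquad\phi_k=1+u_k,\qquad g_k^u=-x_k/2-|y_k|.
\]
Start at $z_0=(0.4,0,0)$.

\paragraph{Main proof.}
All implied constants are absolute. Write $w_k=(\bar x_k,\bar y_k,\bar u_k)$ and
\[
r_k^2=\bar x_k^2+\bar u_k^2,\qquad h_k=\alpha_k+2\beta_k\le\delta,\qquad d_k=h_k-h_{k+1}\ge0.
\]
Then $\sum_kd_k\le\delta$. By \eqref{eq:base}, $\Delta w_k=-\alpha_kg_k+\cO(d_k)$, and $z_{k-1}$, $z_k$, and $w_{k+1}$ are within $\cO(\delta)$ of $w_k$.

Each step changes $\bar y_k$ by at most $3\delta/2$. If $|\bar y_k|>\delta$, then $y_k$ has the sign of $\bar y_k$, and the step points toward zero. Therefore $\bar y_k$ and $y_k$ are $\cO(\delta)$ for all $k$.

It suffices to show that $r_k\ge0.2$ for all $k$. Suppose not. Let $l$ be the first index with $r_l<0.2$, and let $j$ be the last earlier index with $r_j\ge0.3$. Put $I=\{j+1,\dots,l-1\}$. For $k\in I$ and small $\delta$, we have $0.2\le r_k<0.3$ and $z_{k-1},z_k\in Q$. Moreover,
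\begin{equation}
\sum_{k\in I}\Delta r_k^2\le-0.05+\cO(\delta).
\label{eq:cross}
\end{equation}
Let $S=\sum_{k\in I}\alpha_kh_k$. Call a sequence \emph{negligible} if its sum over $I$ is $\cO(\delta(1+S))$, and write $\approx$ for equality up to a negligible sequence.

\emph{Step 1: the energy in $y$.} Since $\bar y_k=y_k+\beta_kg^y_{k-1}$,
\begin{equation}
\Delta\bar y_k^2=-2\alpha_k\phi_k|y_k|-2\alpha_k\beta_k\phi_k\phi_{k-1}s_ks_{k-1}+\alpha_k^2\phi_k^2+\cO(d_k).
\label{eq:energy}
\end{equation}
Summing gives $\sum_{k\in I}\alpha_k|y_k|=\cO(\delta+S)$. So $\delta\alpha_k|y_k|$ is negligible.

\emph{Step 2: repeated signs.} Let $\iota_k=1$ if $s_k=s_{k-1}$, and $\iota_k=0$ otherwise. Put
\[
\mu_k=y_k+\tfrac12h_kg^y_{k-1},\qquad D_k=\tfrac12(g^y_k+g^y_{k-1}).
\]
The update gives $\Delta\mu_k=-\alpha_kD_k+\cO(d_k)$, and hence
\[
\Delta\mu_k^2=-2\alpha_kD_k\mu_k+\alpha_k^2D_k^2+\cO(d_k).
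\]
For $k\in I$, we have $\phi_{k-1}=\phi_k+\cO(\delta)$. If $\iota_k=0$, then $D_k=\cO(\delta)$ and
\[
\Delta\mu_k^2=\cO(\delta\alpha_k|y_k|+\delta\alpha_kh_k+d_k).
\]
If $\iota_k=1$, then $\mu_k=s_k(|y_k|+h_k\phi_{k-1}/2)$ and $D_k=s_k(\phi_k+\cO(\delta))$, so
\[
\Delta\mu_k^2\le-2\alpha_k\beta_k\phi_k^2+\cO(\delta\alpha_kh_k+d_k).
\]
The sum of $\Delta\mu_k^2$ over $I$ telescopes to $\cO(\delta^2)$. Thus the nonnegative sequence $\alpha_k\beta_k\iota_k$ is negligible.

\emph{Step 3: the push on $u$.} Let $\psi_k=\bar u_k/(1+\bar u_k)$. We have $\Delta\psi_k=\cO(\alpha_k+d_k)$ and $\bar y_{k+1}^2=\cO(\delta(|y_k|+h_k))$. Summation by parts therefore gives $\psi_k\Delta\bar y_k^2\approx0$.

Multiply \eqref{eq:energy} by $\psi_k$. Substitute $s_ks_{k-1}=2\iota_k-1$, and replace $\phi_k$ and $\phi_{k-1}$ by $1+\bar u_k+\cO(\delta)$. By Steps 1 and 2,
\begin{equation}
2\alpha_k\bar u_k|y_k|\approx\alpha_kh_k(\bar u_k+\bar u_k^2).
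\label{eq:push}
\end{equation}

\emph{Step 4: averaging over the rotation.} Up to errors $\cO(\delta\alpha_k+d_k)$,
\[
\Delta\bar x_k=-\tfrac12\alpha_k\bar u_k,\qquad
\Delta(\bar x_k\bar u_k)=\tfrac12\alpha_k(\bar x_k^2-\bar u_k^2).
\]
Since $h_k$ is monotone and at most $\delta$, summation by parts gives $h_k\Delta f_k\approx0$ whenever $f_k=\cO(1)$. Hence $\alpha_kh_k\bar u_k\approx0$ and $\alpha_kh_k\bar u_k^2\approx\alpha_kh_kr_k^2/2$. Now \eqref{eq:push} becomes
\[
2\alpha_k\bar u_k|y_k|\approx\tfrac12\alpha_kh_kr_k^2.
\]

\emph{Step 5: the net drift.} We have $u_k=\bar u_k+\beta_k\bar x_k/2+\cO(\delta\beta_k)$ and $x_k=\bar x_k-\beta_k\bar u_k/2+\cO(\delta\beta_k)$. Therefore
\begin{align*}
\Delta r_k^2&\ge-\alpha_k(u_k\bar x_k-x_k\bar u_k)+2\alpha_k\bar u_k|y_k|-\cO(d_k)\\
&\approx-\tfrac12\alpha_k\beta_kr_k^2+\tfrac12\alpha_kh_kr_k^2
\ \ge\ \tfrac14\alpha_kh_kr_k^2\ \ge\ \frac{\alpha_kh_k}{100}.
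\end{align*}
So $\sum_{k\in I}\Delta r_k^2\ge S/100-\cO(\delta(1+S))$. For small $\delta$, this contradicts \eqref{eq:cross}.
\hfill$\blacksquare$

\section{Analysis of Theorem~\ref{thm:six}}
\paragraph{Proof outline.}
Four kinks push the rotating variable $q$ in the four coordinate directions. The oracle adds noise only to the kinks that push $q$ toward a fixed annulus. We bound the resulting drift conditionally on the state $m$ steps earlier, and then control the fluctuations with $\sum_ka_k^2\le\delta^2$.

\paragraph{Construction.}
Let the minimizing player hold $(x,y_1,y_2)$ and the maximizing player hold $(u,y_3,y_4)$. Extend
\[
xu+(10+u)|y_1|+(10-u)|y_2|-(10+x)|y_3|-(10-x)|y_4|
\]
from $[-8,8]^6$ by Lemma~\ref{lem:ext}, and multiply it by $\kappa=c_1/\sqrt m$ to obtain $L$. The absolute constant $c_1\le1/2$ is chosen below.

Write $q=(x,u)$, and let $e_1,\dots,e_4$ be $(0,1)$, $(0,-1)$, $(1,0)$, $(-1,0)$. In the open cube, the components of $G$ are
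\[
G^q=\kappa\Big(Jq-\sum_i|y_i|e_i\Big),\qquad G^{y_i}=\kappa(10+\langle e_i,q\rangle)\,\partial|y_i|.
\]
The origin is the only zero in the open cube, so it is the unique saddle point. All subgradients, everywhere, are $\cO(\kappa)$.

Fix a bounded Lipschitz map $h:\reals^2\to\reals^2$ with $h(q)=q$ for $\|q\|\le3$ and $h(q)=-q$ for $5\le\|q\|\le7$. Put $s_i(q)=\langle e_i,h(q)\rangle_+$. The oracle returns a fixed selection of $G$ with $s_i(q)\xi_k$ added to coordinate $y_i$, where the $\xi_k$ are IID uniform signs. It is bounded by an absolute constant $M$. Start with $y=0$ and $\|q\|=R=4$.

\paragraph{Main proof.}
The letter $C$ and all implied constants are absolute, and $\delta$ is chosen last, depending on $m$. Write $z_k=(q_k,y_k)$ and $w_k=(\bar q_k,\bar y_k)$. For $k<0$, set $a_k=0$, $w_k=w_0$, and $\cF_k=\cF_0$. Define
\[
A_k=\sum_{j=k-m}^ka_j,\qquad \Omega=\{(q,y):1\le\|q\|\le7,\ \|y\|_\infty\le1\}.
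\]

\emph{Step 1: the displacement of the kinks.} Fix $k$, and write $w_{k-m}=(q',y')$, $s_i'=s_i(q')$, and $\expec'=\expec[\,\cdot\,|\,\cF_{k-m}]$. Suppose $w_{k-m}\in\Omega$. For small $\delta$, the point $z_k$ lies in the open cube.

There is no noise in $q$, so $\|q_j-q'\|\le C\kappa(A_k+b_j)\le C\kappa$ for $k-m\le j\le k$. Consequently,
\begin{equation}
|y_{k,i}-(y_i'-s_i'N_k)|\le\rho_k:=C(A_k+\kappa b_k),\qquad N_k=\sum_{k-m\le j<k}c_{kj}\xi_j.
\label{eq:disp}
\end{equation}
The variable $N_k$ is symmetric and independent of $\cF_{k-m}$. Khintchine's inequality, in the form $\expec|N_k|\ge(\expec N_k^2/3)^{1/2}$, and Cauchy--Schwarz give
\begin{equation}
\expec|N_k|\ge\frac{b_k}{4\sqrt m}.
\label{eq:khin}
\end{equation}

\emph{Step 2: the drift of $q$.} Since $\langle Jq_k,\bar q_k\rangle=\langle J(q_k-\bar q_k),\bar q_k\rangle=\cO(\kappa b_k)$, \eqref{eq:disp} gives
\[
\Delta\|\bar q_k\|^2=2a_k\kappa\sum_i\langle e_i,q'\rangle\,|y_i'-s_i'N_k|+\cO\big(a_k(A_k+\kappa^2b_k)\big).
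\]
Suppose $h(q')=\varsigma q'$ with $\varsigma\in\{1,-1\}$. If $s_i'>0$, then $\varsigma\langle e_i,q'\rangle=s_i'$, and symmetry gives $\expec'|y_i'-s_i'N_k|\ge s_i'\,\expec|N_k|$. Also $\sum_i(s_i')^2=\|q'\|^2\ge1$. Therefore
\begin{equation}
\varsigma\,\expec'\Delta\|\bar q_k\|^2\ge\frac{a_k\kappa b_k}{2\sqrt m}-14a_k\kappa\sum_{i:\,s_i'=0}|y_i'|-Ca_k(A_k+\kappa^2b_k).
\label{eq:qdrift}
\end{equation}

\emph{Step 3: the drift of $y$.} Let $\sigma_i\in\partial|y_{k,i}|$ be the value selected by the oracle. Let $\theta_i=1$ if $s_i'N_ky_i'\le0$, and $\theta_i=-1$ otherwise. If $\theta_i=1$ and $|y_i'|>\rho_k$, then \eqref{eq:disp} shows that $y_{k,i}$ has the sign of $y_i'$. In all cases, it follows that
\[
\sigma_iy_i'\ge\theta_i|y_i'|-2\rho_k.
\]
By symmetry, $\expec'\theta_i\ge0$, and $\theta_i=1$ whenever $s_i'=0$.

Now expand $\Delta\bar y_{k,i}^2$. The cross term with $\xi_k$ has mean zero. In the remaining cross term, replace $\bar y_{k,i}$ by $y_i'$, and replace $10+\langle e_i,q_k\rangle$ by $10+\langle e_i,q'\rangle\ge3$. Each replacement changes its factor by $\cO(\rho_k)$. We obtain
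\begin{equation}
\expec'\Delta\|\bar y_k\|^2\le-6a_k\kappa\sum_{i:\,s_i'=0}|y_i'|+Ca_k(A_k+\kappa^2b_k).
\label{eq:ydrift}
\end{equation}

\emph{Step 4: barriers.} Consider the following six pairs of a function $f$ and a region $U$:
\[
\begin{array}{ll}
f=\|q\|^2-3\|y\|^2,&U=\Omega\cap\{\|q\|\le3\},\\[2pt]
f=-\|q\|^2-3\|y\|^2,&U=\Omega\cap\{\|q\|\ge5\},\\[2pt]
f=-y_i^2,&U=\Omega\cap\{|y_i|\ge1/10\},\quad i=1,\dots,4.
\end{array}
\]
For each pair, we claim that
\begin{equation}
\expec'\Delta f(w_k)\ge-Ca_kA_k\qquad\text{whenever }w_{k-m}\in U.
\label{eq:barrier}
\end{equation}
For the first two pairs, combine \eqref{eq:qdrift} and \eqref{eq:ydrift}, and choose $c_1$ so that $a_k\kappa b_k/(2\sqrt m)$ absorbs the terms in $a_k\kappa^2b_k$. For the other four, $y_{k,i}$ and $\bar y_{k,i}$ have the same sign when $\delta$ is small, so $\expec'\Delta\bar y_{k,i}^2\le Ca_k^2$.

Define
\[
X_k=\mathbf 1\{w_{k-m}\in U\}\big(\Delta f(w_k)-\expec'\Delta f(w_k)\big).
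\]
Then $|X_k|\le Ca_k$, and $X_k$ is $\cF_{k+1}$-measurable with mean zero given $\cF_{k-m}$. Along each residue class of $k$ modulo $m+1$, these are martingale differences. Doob's $L^2$ inequality gives
\[
\expec\sup_n\Big|\sum_{k\le n}X_k\Big|\le C(m+1)\delta.
\]
Also $\sum_ka_kA_k\le(m+1)\delta^2$. For small $\delta$, Markov's inequality and \eqref{eq:barrier} show that the following holds for all six pairs with probability at least $0.99$: over any interval of steps throughout which $w_{k-m}\in U$, the value $f(w_k)$ decreases by at most $1/1000$.

\emph{Step 5: confinement.} On this event, we claim that $2\le\|\bar q_k\|\le6$ and $\|\bar y_k\|_\infty\le1/5$ for all $k$. Consider a first violation, and note that $\|w_k-w_{k-m}\|=\cO(m\delta)$.
\begin{itemize}
\item If $|\bar y_{k,i}|>1/5$, take the interval since the last time $|\bar y_i|\le3/20$. Over it, $-y_i^2$ decreased by at least $0.0175-\cO(\delta)$.
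\item If $\|\bar q_k\|<2$, take the interval since the last time $\|\bar q\|\ge5/2$. Over it, the first function decreased by at least $9/4-12/25-\cO(\delta)$.
\item If $\|\bar q_k\|>6$, take the interval since the last time $\|\bar q\|\le11/2$. Over it, the second function decreased by at least $23/4-12/25-\cO(\delta)$.
\end{itemize}
In each case, the lagged iterates lie in the corresponding region $U$ throughout the interval. This contradicts Step 4.

Hence $\|\bar q_k\|\ge2$ and $\|q_k\|\ge1$ for all $k$. For every unit vector $p\in\reals^2$, we have $(p,0)\in B$ and $(\kappa Jp,0)\in G(p,0)$. By \eqref{eq:sandwich},
\[
\gap(q,y)\ge\max_{\|p\|=1}\kappa\langle Jp,q\rangle=\kappa\|q\|.
\]
Since $\kappa=c_1/\sqrt m$ and $M$ and $R$ are absolute constants, the theorem follows.
\hfill$\blacksquare$

\paragraph{Fading memory.}
The memory bound was used only in \eqref{eq:disp} and \eqref{eq:khin}. Both remain valid under the weaker condition $\sum_{j<k-m}|c_{kj}|\le\kappa b_k$. Weights $c_{kj}=\beta_kr^{k-j}$ with a fixed $|r|<1$ satisfy this condition for large $m$.

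\section{Analysis of Theorem~\ref{thm:law}}
\paragraph{Proof outline.}
We place a rotation in a plane and evaluate it at the point the method would have reached with every weight capped at its final value. This removes the extrapolation, so the method does not spiral inward. The resulting planar responses are not monotone. We restore monotonicity with small components along coordinates that tag the last $m$ responses.

By scaling and translation, assume $M=3$ and $R=\sqrt2$. Set
\[
\gamma=\frac1{200\sqrt m}.
\]
We construct points $z$ and responses $g$ in a space $\reals^n$, and present them to the method as $(z,z)$ and $(g,g)$. Its iterates then stay on this diagonal.

\subsection{Construction}
\paragraph{The planar field.}
Write each $q\in\reals^2$ as $q=p+tJp$, where $t=0$ if $\|q\|\le2$, and $\|p\|=2$ and $t>0$ otherwise. Define $F(q)=(\gamma/2)Jp$. Then $\|F\|\le\gamma$, and $F$ is monotone because
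\[
\langle Jp-Jp',q-q'\rangle=t(\|p\|^2-\langle p,p'\rangle)+t'(\|p'\|^2-\langle p,p'\rangle)\ge0.
\]

\paragraph{The tree.}
Take a binary tree of depth $N$. Its nodes represent histories, and its edges represent responses. Let $\reals^n$ be the orthogonal sum of the plane and one unit vector $e_\eps$ for each edge $\eps$. In this section, $\eps$ denotes an edge and $\eps'$ its sibling. The starting point $z_0$ is a unit vector in the plane.

Each node $\nu$ receives a vector $G_\nu=F_\nu+T_\nu$, with $F_\nu$ in the plane and $T_\nu$ orthogonal to it. For an edge $\eps$, let $F_\eps$, $T_\eps$, and $G_\eps$ denote the vectors at its parent node. At each node, the oracle chooses one of the two child edges uniformly and returns
\[
g_\eps=G_\eps+e_\eps-e_{\eps'}.
\]
The mean response at $\nu$ is therefore $G_\nu$.

We define these vectors by induction on depth. The responses on the path to $\nu$ determine the weights $H_{\nu\eps}$ and the point
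\[
z_\nu=z_0-\sum_\eps H_{\nu\eps}g_\eps,
\]
where $H_{\nu\eps}=0$ for edges off the path. The learning rate $a_\eps$ depends only on the path through $\eps$. Split each weight into
\[
H^-_{\nu\eps}=\min\{H_{\nu\eps},a_\eps\},\qquad H^+_{\nu\eps}=(H_{\nu\eps}-a_\eps)_+.
\]
Let $W_\nu$ consist of the last $m$ edges on the path to $\nu$, or all of them if there are fewer. The memory bound gives $H^+_{\nu\eps}=0$ for $\eps\notin W_\nu$. Define
\[
q_\nu=z_0-\sum_\eps H^-_{\nu\eps}F_\eps,\qquad F_\nu=F(q_\nu),\qquad T_\nu=-\sum_{\eps\in W_\nu}t_{\nu\eps}e_\eps,
\]
where
\begin{equation}
t_{\nu\eps}=d_{\nu\eps}+\langle T_\nu,T_\eps\rangle,\qquad
d_{\nu\eps}=\big(\gamma^2+\langle F_\nu,F_\eps\rangle\big)\mathbf 1\{H^+_{\nu\eps}>0\}\in[0,2\gamma^2].
\label{eq:tags}
\end{equation}
The vector $T_\eps$ involves only edges preceding $\eps$. So \eqref{eq:tags} determines the $t_{\nu\eps}$ recursively, from the oldest edge of $W_\nu$ to the newest. Since $2\gamma^2+m(4\gamma^2)^2\le4\gamma^2$, induction gives
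\[
0\le t_{\nu\eps}\le4\gamma^2.
\]
In particular, $\|G_\nu\|\le1/2$ and $\|(g_\eps,g_\eps)\|\le3$.

\begin{lemma}
\label{lem:mono}
The pairs $(z_\nu,G_\nu)$, together with the pairs $(p,F(p))$ for $p$ in the plane, form a monotone set.
\end{lemma}
\begin{proof}
Set $t_{\nu\eps}=0$ outside $W_\nu$. For every node and edge,
\[
\langle T_\nu,g_\eps\rangle=\langle T_\nu,T_\eps\rangle-t_{\nu\eps}+t_{\nu\eps'},\qquad \langle T_\nu,T_\eps\rangle\ge0.
\]
Thus $\langle T_\nu,g_\eps\rangle$ equals $-d_{\nu\eps}$ on $W_\nu$, vanishes on the earlier edges of the path, and is nonnegative off the path. It follows that
\begin{itemize}
\item[(i)] $\langle T_\nu,g_\eps\rangle\le0$ if $H_{\nu\eps}>0$;
\item[(ii)] $\langle T_\nu,g_\eps\rangle\ge0$ if $H^+_{\nu\eps}=0$;
\item[(iii)] $\langle G_\nu,g_\eps\rangle\ge-\gamma^2$, with equality if $H^+_{\nu\eps}>0$.
\end{itemize}
Regard each planar point $p$ as an extra node with $z_\nu=q_\nu=p$, $G_\nu=F(p)$, $T_\nu=0$, and zero weights. Properties (i)--(iii) hold for these nodes too.

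For any two nodes $\nu$ and $\mu$,
\begin{equation}
\begin{aligned}
\langle G_\nu-G_\mu,z_\nu-z_\mu\rangle
={}&\langle F_\nu-F_\mu,q_\nu-q_\mu\rangle
+\sum_\eps(H^-_{\nu\eps}-H^-_{\mu\eps})\langle T_\mu-T_\nu,g_\eps\rangle\\
&+\sum_\eps(H^+_{\nu\eps}-H^+_{\mu\eps})\langle G_\mu-G_\nu,g_\eps\rangle.
\end{aligned}
\label{eq:three}
\end{equation}
The first term is nonnegative because $F$ is monotone. If $H^-_{\nu\eps}>H^-_{\mu\eps}$, then $H_{\nu\eps}>0$ and $H^+_{\mu\eps}=0$, so the corresponding term of the first sum is nonnegative by (i) and (ii). If $H^+_{\nu\eps}>H^+_{\mu\eps}$, the corresponding term of the second sum is nonnegative by (iii). The remaining cases follow by exchanging $\nu$ and $\mu$.
\end{proof}

Lemma~\ref{lem:interp} now gives a $3$-Lipschitz convex-concave $L$ for which the oracle is conditionally unbiased. Since $F(0)=0$, the origin is a saddle point, at distance $\sqrt2$ from $(z_0,z_0)$.

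Suppose the newest subgradient always has positive weight. Then the deepest negative edge coordinate of $z_\nu$ belongs to the edge entering $\nu$, so distinct nodes have distinct points. Returning an exact subgradient at all other points gives an oracle of the form $g(z;\omega)$.

\subsection{Proof of part (a)}
Let $\Pi$ be the projection onto the plane. Apply \eqref{eq:sandwich} with $z'=(p,p)\in B$, where $p$ is a unit vector in the plane. This gives
\begin{equation}
\gap(z,z)\ge\max_{\|p\|=1}2\langle F(p),z-p\rangle=\gamma\|\Pi z\|.
\label{eq:witness}
\end{equation}
Since $0.9\gamma>3\sqrt2/(1000\sqrt m)$, it suffices to show that $\|\Pi z_k\|\ge0.9$ whenever $(z_k,z_k)\in B$.

Fix a path, and index its nodes and edges by time. Suppose $(z_k,z_k)\in B$, that is, $\|z_k-z_0\|\le10$. The coordinate of $-z_k$ along edge $j$ of the path is
\[
H_{kj}-\sum_{j<l<k}t_{lj}H_{kl}.
\]
The matrix $(t_{lj})$ has row and column sums at most $4m\gamma^2\le1/2$, so its operator norm is at most $1/2$. Hence $\sum_jH_{kj}^2\le20^2$. By Cauchy--Schwarz,
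\begin{equation}
\gamma\sum_{j\in I}H_{kj}\le0.1\qquad\text{for every index set $I$ with }|I|\le m.
\label{eq:window}
\end{equation}

Let $p_j=\Pi w_j=z_0-\sum_{l<j}a_lF_l$. We show by induction that $\|p_j\|\ge1$ for $j\le(k-m)_+$. The case $j=0$ holds. Let $j<k-m$ and $\|p_j\|\ge1$. For $l\le j$ we have $a_l=H_{kl}$, so \eqref{eq:window} applies to these learning rates.

If $\|p_j\|>3/2$, then $\|p_{j+1}\|\ge1.4$. Otherwise, use
\[
q_j=p_j+\sum_{j-m\le l<j}(a_l-H^-_{jl})F_l.
\]
This formula and \eqref{eq:window} show that every $q_l$ with $j-m\le l\le j$ is within $0.2$ of $p_j$. These points lie in the disc on which $F=(\gamma/2)J$, and their pairwise inner products are positive. Therefore $\langle F_j,q_j\rangle=0$ and $\langle F_j,F_l\rangle\ge0$, which gives
\[
\langle F_j,p_j\rangle=-\sum_{j-m\le l<j}(a_l-H^-_{jl})\langle F_j,F_l\rangle\le0.
\]
So $\|p_{j+1}\|=\|p_j-a_jF_j\|\ge\|p_j\|$, and the induction is complete. One more use of \eqref{eq:window} gives
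\[
\|\Pi z_k\|\ge\|p_{(k-m)_+}\|-0.1\ge0.9.
\]

Finally, suppose $c_{kj}\ge0$. Then $q_j=p_j$ for every $j$. The line through $q\ne0$ in direction $F(q)$ has distance $\min\{\|q\|,2\}$ from the origin. Thus $\|p_j\|\ge1$ for all $j$, whatever the learning rates are, and \eqref{eq:witness} gives the claim for $w_k$.
\hfill$\blacksquare$

\subsection{Proof of part (b)}
Replace the tree by a single path with coordinates $e_0,\dots,e_N$. Let $q_k=\Pi w_k$ and $F_k=F(q_k)$, and return
\[
g_k=G_k=F_k+T_k,\qquad T_k=e_k-\sum_{k-m\le j<k}t_{kj}e_j.
\]
For $k-m\le j<k$, choose
\[
t_{kj}=\gamma^2+\langle F_k,F_j\rangle+\sum_{l<j}t_{kl}t_{jl},
\]
and set $t_{kj}=0$ otherwise. As before, $0\le t_{kj}\le4\gamma^2$, and now $\|G_k\|\le3/2$. By construction,
\[
\|T_k\|^2\ge1,\qquad
\langle T_k,T_j\rangle=
\begin{cases}
-\gamma^2-\langle F_k,F_j\rangle\in[-2\gamma^2,0],&0<|k-j|\le m,\\
0,&|k-j|>m.
\end{cases}
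\]
Property (iii) still holds, so only the first sum in \eqref{eq:three} needs to be checked again. For two times $i>k$, it equals
\[
\sum_{j=k}^{i-1}a_j\big(\langle T_k,T_j\rangle-\langle T_i,T_j\rangle\big)\ge a_k(1-2m\gamma^2)\ge0,
\]
because the learning rates are nonincreasing. For time $k$ and a planar node, it equals $-\sum_{j<k}a_j\langle T_k,T_j\rangle\ge0$.

Thus the conclusion of Lemma~\ref{lem:mono} holds. Lemma~\ref{lem:interp}, with $K=3/2$, gives a $3$-Lipschitz cost for which every response is an exact subgradient. The proof of part (a) then applies without change.
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:avg}}
Let $\eta=R/(M\sqrt m)$, and let $\hat z$ be the average. The learning rates are $a_j=\eta(m-1-j)_+/m$. The weights are $H_{kj}=\eta$ for $k<m$ and $H_{kj}=a_j$ for $k\ge m$, so the method has the stated form.

Write $\zeta_k=g_k-\expec[g_k\,|\,\cF_k]$. By convexity, \eqref{eq:sandwich}, and telescoping $\|z_k-z'\|^2$ over $m$ simGD steps for $z'\in B$,
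\[
m\eta\,\gap(\hat z)\le50R^2+\frac{\eta^2}2\sum_{k<m}\|g_k\|^2-\eta\sum_{k<m}\langle\zeta_k,z_k-z_0\rangle+10R\eta\Big\|\sum_{k<m}\zeta_k\Big\|.
\]
Hence $\expec\,\gap(\hat z)\le61MR/\sqrt m$. Similarly, $\expec\|\hat z-z_\star\|^2\le2R^2$. The gap is nonnegative because $z_\star\in B$. By Markov's inequality, the probability of failure is at most $61/300+2/81<1/4$.
\hfill$\blacksquare$

\section{Analysis of Theorem~\ref{thm:grow}}
\paragraph{Proof outline.}
A supermartingale argument shows that the distance to each saddle point converges and that the block displacements are square summable. Hence the average subgradient vanishes along a subsequence of blocks, and the corresponding cluster points are saddle points.

\paragraph{Main proof.}
Let $v_t=z_{k_t}$, $\tilde g_k=\expec[g_k\,|\,\cF_k]\in G(z_k)$, and $\zeta_k=g_k-\tilde g_k$. Fix a saddle point $z_\star$. For $k$ in block $t$, define
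\[
V_k=\|z_k-z_\star\|^2+\|v_t-z_\star\|^2,\qquad z_k^+=z_k-\eta_tg_k.
\]
If $k$ is not the last index of its block, then $z_{k+1}=z_k^+$, and we set $D_k=0$. If it is the last, then $z_{k+1}=v_{t+1}=(v_t+z_k^+)/2$, and we set $D_k=2\|v_{t+1}-v_t\|^2$. In both cases,
\[
V_{k+1}+D_k=\|z_k^+-z_\star\|^2+\|v_t-z_\star\|^2.
\]
By \eqref{eq:sandwich}, $\langle\tilde g_k,z_k-z_\star\rangle\ge0$. With \eqref{A1}, this gives a constant $C$, depending on $K$ and $z_\star$, such that
\[
\expec[V_{k+1}+D_k\,|\,\cF_k]\le(1+C\eta_t^2)V_k+C\eta_t^2.
\]
The sum of $\eta_t^2$ over all steps is $\sum_t\tau_t^2/n_t<\infty$. By Lemma~\ref{lem:rs}, $V_k$ converges almost surely, so $z_k$ and $\tilde g_k$ are almost surely bounded. Taking expectations also gives
\[
\sup_k\expec V_k<\infty,\qquad\sum_t\expec\|v_{t+1}-v_t\|^2<\infty.
\]

In particular, $\sup_k\expec\|\zeta_k\|^2<\infty$. The martingale with increments $\eta_t\zeta_k$ is therefore bounded in $L^2$ and converges almost surely. Since $\tau_t\to0$, it follows that
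\begin{equation}
\max_{k\text{ in block }t}\|z_k-v_t\|\to0\qquad\text{almost surely}.
\label{eq:diam}
\end{equation}
Hence $\|z_k-z_\star\|$ converges almost surely. Apply this to a countable dense set of saddle points. By the triangle inequality, on one event of probability one, $\|z_k-z_\star\|$ converges for every saddle point $z_\star$.

Let $\hat g_t$ be the average of $\tilde g_k$ over block $t$, and let $Z_t$ be the sum of $\eta_t\zeta_k$ over that block. Then
\[
\tau_t\hat g_t=2(v_t-v_{t+1})-Z_t,\qquad\sum_t\expec\|Z_t\|^2<\infty.
\]
So $\sum_t\tau_t^2\|\hat g_t\|^2<\infty$ almost surely. Since $\sum_t\tau_t^2=\infty$, there is a subsequence along which $\hat g_t\to0$ and $v_t\to z_\infty=(x_\infty,u_\infty)$.

For any $z'=(x',u')$, average the inequality
\[
L(x_k,u')-L(x',u_k)\le\langle\tilde g_k,z_k-z'\rangle
\]
over block $t$, and pass to the limit along this subsequence using \eqref{eq:diam}. We obtain $L(x_\infty,u')\le L(x',u_\infty)$ for all $z'$, so $z_\infty$ is a saddle point. Then $\|z_k-z_\infty\|$ converges, and its limit is zero along a subsequence. Therefore $z_k\to z_\infty$.
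\hfill$\blacksquare$

\paragraph{Proof of Corollary~\ref{cor:iff}.}
Suppose $m_k\le m$ for all $k$. Multiplying the cost and oracle of Theorem~\ref{thm:six} by $\lambda$ is equivalent to multiplying all weights by $\lambda$. By \eqref{A2}, the theorem applies for small $\lambda>0$, and the method fails with probability at least $0.99$.

Suppose $m_k\to\infty$. Use SSSGD-L with $n_t=m_{k_t}$, which respects the memory constraint. Choose $t_1<t_2<\cdots$ with $n_{t_i}\ge i$. Set $\tau_{t_i}=i^{-1/2}$, and set $\tau_t=2^{-t}$ for all other $t$. These choices satisfy \eqref{A2} and the hypotheses of Theorem~\ref{thm:grow}.
\hfill$\blacksquare$

\end{document}
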